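# Discriminative scores can rank Bayesian network classifiers in any order

Claude

*Autonomous unpublished manuscript*

## Abstract

Greedy equivalence search (GES) with a penalized likelihood score recovers the true Bayesian network in the large-sample limit. For learning classifiers, it has instead been guided by accuracy or conditional log-likelihood, with parameters fitted by counting. We determine what remains of the guarantee. First, we characterize the strict rankings of augmented naive Bayes structures that such scores can produce, for every fixed true structure. Correct structures come first, structures that always define the same classifier are tied, and there is no other constraint. Every such ranking occurs on an open set of distributions. Hence discriminative GES can fail for every true structure with two or more augmenting arcs. Second, the failure can be large. Even when a chain is true and the Bayes error tends to zero, it can take $n^{\Omega(n)}$ accuracy evaluations of sparse structures over $n$ predictors to find one appreciably better than guessing. Third, we restore consistency by scoring each operator on the small classifier formed by the family that it modifies. For any true directed acyclic graph (DAG) and almost all parameters, the modified search finds its minimal class-focused DAG.

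**Keywords:** greedy equivalence search; discriminative score; consistency; augmented naive Bayes.

## 1. Introduction

Bayesian network classifiers (Friedman et al., 1997) are often learned by a hybrid procedure. The parameters of each candidate structure are estimated by counting, while the structure is chosen by local search on a discriminative score, such as accuracy or conditional log-likelihood (Keogh and Pazzani, 2002; Grossman and Domingos, 2004; Pernkopf and Bilmes, 2010). Mihaljević et al. (2018), building on Acid et al. (2005), carried this procedure over to equivalence classes. They showed that *minimal class-focused* DAGs (MC-DAGs) suffice to represent all class posteriors, adapted GES to that space, and showed how to score its operators quickly.

A central attraction of GES is the theorem of Chickering (2002): if the distribution is faithful to a DAG, then GES finds the equivalence class of that DAG in the limit. The theorem concerns generative scores. To our knowledge, it was not known whether anything similar holds for discriminative ones. Sugahara and Ueno (2021) proved consistency for exact generative learning of augmented naive Bayes classifiers. They also observed that exact generative learning outperformed greedy discriminative methods, including that of Mihaljević et al., on large data sets.

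The closest precedent for our main result is due to Cover and Van Campenhout (1977), who showed that the Bayes errors of predictor subsets can be ordered in any way that respects inclusion. Tsamardinos and Aliferis (2003) gave a no-free-lunch argument for wrapper feature selection. These results are about choosing predictors. Ours is about choosing arcs, with all predictors retained and the true graph fixed in advance. That ignored dependencies can cancel each other in naive Bayes was noted by Zhang (2004).

We make three contributions. First, we show that, for every true augmented naive Bayes structure, the incorrect classifiers can be ranked in any order. The same ranking holds for accuracy, conditional log-likelihood and other usual scores. It holds on an open set of parameters, so it cannot be excluded by assuming faithfulness or genericity. In particular, a search from naive Bayes that never accepts a worse score can fail unless one of its moves can add all the true arcs at once.

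Second, we show that the resulting error can be close to $1/2$ when the Bayes error is close to zero. With four-valued predictors and a true chain, we prove a superexponential lower bound on the number of accuracy evaluations needed to escape this situation.

Third, we give a consistent version of the MC-DAG search. It keeps the space and the kinds of operators of Mihaljević et al. (2018), and changes the classifier on which an operator is scored. It allows an arbitrary true DAG, including one in which the class has parents.

Section 2 fixes notation and recalls the results we use. Sections 3, 4 and 5 present the three contributions in turn. Section 6 discusses their scope.

## 2. Preliminaries

The class $C$ and the predictors $\mathbf X=(X_1,\dots,X_n)$ each take finitely many values, at least two. For a DAG $\mathcal G$ over these variables, $\mathbb M(\mathcal G)$ is the set of strictly positive distributions that factorize according to $\mathcal G$. "Open" and "almost every" refer to its conditional probability tables. The true DAG is denoted by $\mathcal T$.

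We write $\mathcal G\le\mathcal H$, and call $\mathcal H$ an *I-map* of $\mathcal G$, if every d-separation in $\mathcal H$ holds in $\mathcal G$. Two DAGs are *equivalent* if each is an I-map of the other. An arc $X\to Y$ is *covered* if $\mathbf{Pa}(Y)=\mathbf{Pa}(X)\cup\{X\}$. A *source* is a node without parents. We use the following facts.

- **(F1)** Almost every $P\in\mathbb M(\mathcal G)$ is *faithful* to $\mathcal G$: its conditional independences are exactly the d-separations of $\mathcal G$ (Meek, 1995).
- **(F2)** DAGs are equivalent if and only if they have the same adjacencies and v-structures (Verma and Pearl, 1990). In that case one can be turned into the other by covered reversals of only those arcs on which they differ (Chickering, 1995).
- **(F3)** If $\mathcal G\le\mathcal H$, then a sequence of covered reversals and arc additions turns $\mathcal G$ into $\mathcal H$, passing only through DAGs (Chickering, 2002, Theorem 4).
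- **(F4)** A d-separation holds if and only if the corresponding separation holds in the moral graph of the smallest ancestral set containing the nodes involved. Separation in the moral graph of a larger ancestral set is therefore sufficient (Lauritzen, 1996).

An *MC-DAG* is a DAG in which every arc points to a child of $C$ (Mihaljević et al., 2018). Thus $C$ is a source. Arcs out of $C$ are *class arcs*, and the others are *augmenting arcs*. An *augmented naive Bayes* (ANB) is an MC-DAG in which every predictor is a child of $C$. It is *tree-augmented* (a TAN) if its augmenting arcs form a spanning tree directed away from a root.

For an MC-DAG $\mathcal H$, let $J(\mathcal H)$ index the children of $C$, and let $\mathrm{pa}(i)$ index the predictor parents of $X_i$. When data come from $P$, counting gives in the limit the classifier
$$P_{\mathcal H}(c\mid\mathbf x)\propto P(c)\prod_{i\in J(\mathcal H)}P(x_i\mid\mathbf x_{\mathrm{pa}(i)},c).$$

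In Sections 3 and 4 the class is binary. Let $f_{\mathcal H}(\mathbf x)$ be the log-odds of class 1 against class 0 under $P_{\mathcal H}$. The *margin* $\mu_{\mathcal H}$ equals $f_{\mathcal H}(\mathbf X)$ if $C=1$ and $-f_{\mathcal H}(\mathbf X)$ if $C=0$. With $\lambda(z)=\log(1+e^{-z})$, put
$$L(\mathcal H)=\mathbb E\,\lambda(\mu_{\mathcal H}),\qquad \mathrm{Err}(\mathcal H)=P(\mu_{\mathcal H}<0).$$
The *log loss* $L$ is the negative expected conditional log-likelihood. $\mathrm{Err}$ is the error rate, not counting ties.

Call a loss $\ell$ *standard* if there are $a,b>0$ such that
$$a\,\mathbf 1[z<0]\le\ell(z)\le b\,\lambda(z)\quad\text{for all }z.$$
The zero-one loss, with any treatment of ties, is standard, and so are the log, Brier and hinge losses. If
$$L(\mathcal G)<\varepsilon\,\mathrm{Err}(\mathcal H)\tag{1}$$
with $\varepsilon\le a/b$, then $\mathcal G$ has a strictly smaller expected $\ell$-loss than $\mathcal H$.

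This comparison carries over to a sample of size $N$. Suppose that the average loss is computed by resubstitution or by cross-validation with a fixed number of folds. The fitted tables converge almost surely, with or without a fixed amount of smoothing. So the empirical log loss tends to $L$, and the frequency of negative margins has lower limit at least $\mathrm{Err}$. Under (1), therefore, $\mathcal G$ almost surely scores better than $\mathcal H$ for all large $N$. A penalty that is $o(1)$ per instance does not change this.

## 3. The possible rankings

### 3.1 Types and the ranking theorem

For an ANB $\mathcal H$ and a positive distribution $Q$ of $n$ variables, write $Q_{\mathcal H}(\mathbf y)=\prod_iQ(y_i\mid\mathbf y_{\mathrm{pa}(i)})$. This is again a probability distribution.

**Definition 1** *Let $\mathcal T$ be an ANB. Two ANBs $\mathcal G$ and $\mathcal H$ have the same $\mathcal T$-type if $Q_{\mathcal G}=Q_{\mathcal H}$ for every positive $Q$, on any finite product space, such that $Q_{\mathcal T}=Q$.*

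That is, the two structures fit identical class-conditional distributions whenever $\mathcal T$ is true. If $\mathcal T$ is complete, the types are the ordinary equivalence classes.

Two constraints on rankings follow at once. Structures of the same type have the same score for every $P\in\mathbb M(\mathcal T)$. Also, the type of $\mathcal T$ consists of the ANBs that are I-maps of $\mathcal T$. These give the true posterior, and so minimize both the error rate and the log loss. Our main theorem says that there is no further constraint.

**Theorem 2** *Let $\mathcal T$ be an ANB with at least one augmenting arc. Let $\mathcal K_0,\mathcal K_1,\dots,\mathcal K_m$ be any enumeration of the $\mathcal T$-types with $\mathcal T\in\mathcal K_0$, and let $\varepsilon>0$. There are finite state spaces for the predictors and a nonempty open subset of $\mathbb M(\mathcal T)$ on which $L(\mathcal G)<\varepsilon\,\mathrm{Err}(\mathcal H)$ whenever*

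1. *$\mathcal G\in\mathcal K_s$ and $\mathcal H\in\mathcal K_t$ with $s<t$; or*
2. *$\mathcal G$ and $\mathcal H$ are MC-DAGs and $\mathcal G$ has more class arcs than $\mathcal H$.*

*The class prior can be taken arbitrarily close to uniform.*

By (F1), almost every distribution in this open set is faithful to $\mathcal T$.

### 3.2 Construction

The idea is to give each incorrect type an instance that it alone misclassifies, and to make all other instances negligible. We cannot simply mix one distribution per type, because a mixture need not factorize according to $\mathcal T$.

We first find the instances. Write $Q_s$ for the common value of $Q_{\mathcal H}$ over $\mathcal H\in\mathcal K_s$, so that $Q_0=Q$.

**Lemma 3** *For each $h\ge1$ there are a positive $Q$ with $Q_{\mathcal T}=Q$ and points $\mathbf y^1,\dots,\mathbf y^m$, any two of which differ in every coordinate, with the following property. For $0\le s\le m$ and $1\le t\le m$, let*
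$$g_{st}=\log\frac{Q_t(\mathbf y^t)}{Q_s(\mathbf y^t)}.$$
*If $s\ne t$, then $g_{st}/h$ tends to a finite positive limit as $h\to\infty$.*

**Proof** Given distributions $R$ and $R'$ of $n$ variables, let $R\otimes R'$ be the distribution obtained by drawing from them independently and pairing their $i$-th coordinates. Then $(R\otimes R')_{\mathcal H}=R_{\mathcal H}\otimes R'_{\mathcal H}$.

For each pair of distinct types, choose a distribution that distinguishes them in Definition 1. The product $R$ of these distributions satisfies $R_{\mathcal T}=R$, and $R_0,\dots,R_m$ are pairwise different.

Take $Q=R^{\otimes h}$. Let $\mathbf y^t$ be a sequence of $h$ points whose empirical distribution tends to $R_t$ as $h\to\infty$. Then $g_{st}/h$ tends to the Kullback–Leibler divergence $\mathrm{KL}(R_t\,\|\,R_s)$, which is finite, and positive for $s\ne t$.

Finally, append to each variable an independent uniform label in $\{1,\dots,m\}$, and give every coordinate of $\mathbf y^t$ the label $t$. This leaves $g_{st}$ unchanged and preserves $Q_{\mathcal T}=Q$. ■

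Next we show how to reweight instances without leaving $\mathbb M(\mathcal T)$. Let $Q^{(0)}=Q$, and let $Q^{(1)}$ be uniform on the same space. Put $S_i=\{y_i^1,\dots,y_i^m\}$. Fix a positive prior $(\pi_0,\pi_1)$ and weights $w_{ic}:S_i\to(0,\infty)$.

For an MC-DAG $\mathcal H$ with $J=J(\mathcal H)$, and a point $\mathbf y$ with $y_i\in S_i$ for all $i\in J$, define
$$a_c(\mathbf y)=\pi_c\,Q^{(c)}(\mathbf y)\prod_{i\in J}w_{ic}(y_i),$$
$$\phi_{\mathcal H}(\mathbf y)=\log\frac{\pi_1}{\pi_0}+\sum_{i\in J}\log\frac{Q^{(1)}(y_i\mid\mathbf y_{\mathrm{pa}(i)})\,w_{i1}(y_i)}{Q^{(0)}(y_i\mid\mathbf y_{\mathrm{pa}(i)})\,w_{i0}(y_i)}.$$
Summing over these points, set
$$\Lambda(\mathcal H)=\sum_{\mathbf y}\big[a_1\lambda(\phi_{\mathcal H})+a_0\lambda(-\phi_{\mathcal H})\big],\qquad E(\mathcal H)=\sum_{\mathbf y}\big[a_1\mathbf 1[\phi_{\mathcal H}<0]+a_0\mathbf 1[\phi_{\mathcal H}>0]\big].$$

**Lemma 4** *Let $\eta>0$ satisfy $\eta w_{ic}<1$ for all $i$ and $c$. For small $\theta>0$ there are distributions $P^\theta\in\mathbb M(\mathcal T)$, with prior $\pi$, under which every MC-DAG $\mathcal H$ satisfies*
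$$\mathrm{Err}(\mathcal H)\ge\eta^{|J(\mathcal H)|}E(\mathcal H),\qquad \lim_{\theta\to0}L(\mathcal H)=\eta^{|J(\mathcal H)|}\Lambda(\mathcal H).$$

**Proof** Let $X_i=(Y_i,A_i)$, where the mark $A_i$ is $0$, $1$ or $*$. The state $(y_i,*)$ exists only for $y_i\in S_i$. Given $C=c$, draw $\mathbf Y$ from $Q^{(c)}$. Then draw the marks independently:

- $A_i=*$ with probability $\eta w_{ic}(Y_i)$, if $Y_i\in S_i$;
- $A_i=1-c$ with probability $\theta$;
- $A_i=c$ otherwise.

For every index set $W$ not containing $i$,
$$P^\theta(x_i\mid\mathbf x_W,c)=Q^{(c)}(y_i\mid\mathbf y_W)\,P^\theta(A_i=\alpha\mid y_i,c),\qquad x_i=(y_i,\alpha).\tag{2}$$
Since both $Q^{(c)}$ factorize according to $\mathcal T$, we have $P^\theta\in\mathbb M(\mathcal T)$.

Among the indices in $J(\mathcal H)$, let $k_+$ count the marks equal to $C$ and $k_-$ those equal to $1-C$. By (2),
$$\mu_{\mathcal H}=(k_+-k_-)\log(1/\theta)+O(1)\quad\text{as }\theta\to0.$$
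The event $k_-\ge1$ has probability at most $n\theta$, so it contributes $O(\theta\log(1/\theta))$ to $L$. On the event $k_-=0$, $k_+\ge1$, the loss is $O(\theta)$.

In the remaining event all marks indexed by $J(\mathcal H)$ are $*$, and $f_{\mathcal H}(\mathbf X)=\phi_{\mathcal H}(\mathbf Y)$. Its joint probability with $C=c$ and $\mathbf Y=\mathbf y$ is $\eta^{|J(\mathcal H)|}a_c(\mathbf y)$. Both claims follow. ■

**Proof of Theorem 2** Choose numbers $0=r_0<r_1<\dots<r_m$ such that
$$\lambda(-1)\,r_s+1<\varepsilon r_t\quad\text{whenever }s<t.\tag{3}$$
Start with the uniform prior. In the first two steps we consider only ANBs, so the sums defining $\Lambda$ and $E$ run over $S_1\times\dots\times S_n$.

*Step 1: the points $\mathbf y^t$.* These points share no coordinate values, so we can choose weights such that, for every $t\ge1$,
$$a_1(\mathbf y^t)=r_t,\qquad \pi_0\,Q_t(\mathbf y^t)\prod_iw_{i0}(y^t_i)=e\,r_t.$$
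For $\mathcal H\in\mathcal K_s$ this gives
$$\phi_{\mathcal H}(\mathbf y^t)=g_{st}-1,\qquad a_0(\mathbf y^t)=r_t\,e^{1-g_{0t}}.$$
If $s\ge1$, then $g_{ss}=0$ and hence $E(\mathcal H)\ge r_s$. The contribution of $\mathbf y^t$ to $\Lambda(\mathcal H)$ is
$$r_t\big[\lambda(g_{st}-1)+e^{1-g_{0t}}\lambda(1-g_{st})\big].$$

Let $h\to\infty$ in Lemma 3. The second term in the bracket tends to zero, because $e^{-g_{0t}}$ decays exponentially in $h$ while $\lambda(1-g_{st})=O(h)$. The first term equals $\lambda(-1)$ if $s=t$, and tends to zero otherwise. Fix $h$ so large that, for every $s$, the points $\mathbf y^1,\dots,\mathbf y^m$ together contribute less than $\lambda(-1)r_s+1/2$.

*Step 2: the other points.* Put $\kappa_i=m^i$ for $i<n$, and $\kappa_n=-\sum_{i<n}\kappa_i$. For a large number $M$, multiply $w_{i1}(y_i^t)$ by $M^{\kappa_it}$ and $w_{i0}(y_i^t)$ by $M^{-\kappa_it}$. For the point $\mathbf y=(y_1^{t_1},\dots,y_n^{t_n})$, let
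$$\nu=\sum_i\kappa_it_i=\sum_{i<n}m^i(t_i-t_n).$$
At this point, the change multiplies $a_1$ by $M^\nu$, multiplies $a_0$ by $M^{-\nu}$, and adds $2\nu\log M$ to $\phi_{\mathcal H}$.

Since $|t_i-t_n|<m$, the integer $\nu$ is zero exactly when all the $t_i$ are equal. So Step 1 is unaffected. For $\nu\ne0$, the bounds $\lambda(z)\le e^{-z}$ and $\lambda(z)\le1+|z|$ show that $\mathbf y$ contributes $O(M^{-|\nu|}\log M)$ to $\Lambda(\mathcal H)$. Fix $M$ so that these points contribute less than $1/2$ in total, for every ANB. By (3),
$$\Lambda(\mathcal G)<\varepsilon E(\mathcal H)\quad\text{for }\mathcal G\in\mathcal K_s,\ \mathcal H\in\mathcal K_t,\ s<t.\tag{4}$$

*Step 3: all MC-DAGs.* As functions of the prior, $\Lambda$ is continuous and $E$ is lower semicontinuous. So (4) survives a small change of the prior, with the weights held fixed. Choose this change so that none of the finitely many values $\phi_{\mathcal H}(\mathbf y)$, over all MC-DAGs, is zero. Then $E(\mathcal H)>0$ for every MC-DAG.

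Choose $\eta<1$ so small that Lemma 4 applies and $\eta\Lambda(\mathcal G)<\varepsilon E(\mathcal H)$ for all MC-DAGs $\mathcal G$ and $\mathcal H$. Every pair in the theorem now satisfies
$$\eta^{|J(\mathcal G)|}\Lambda(\mathcal G)<\varepsilon\,\eta^{|J(\mathcal H)|}E(\mathcal H).$$
By Lemma 4, all the required inequalities hold under $P^\theta$ for small $\theta$. They hold on a neighbourhood of $P^\theta$, because $L$ is continuous and $\mathrm{Err}$ is lower semicontinuous on $\mathbb M(\mathcal T)$. ■

### 3.3 Consequences for search

Equivalence classes of TANs correspond to the $n^{n-2}$ spanning trees on the predictors. Likelihood ranks them by a sum of edge weights (Chow and Liu, 1968; Friedman et al., 1997). Discriminative scores retain nothing of this structure, even when a TAN is true.

**Corollary 5** *For $n\ge2$, every strict ordering of the spanning trees is their ordering by both accuracy and conditional log-likelihood, under some distribution faithful to the TAN ranked first.*

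**Proof** Let $\mathcal T$ be that TAN. By Theorem 2 and (F1), it suffices to show that different trees have different types. Let $Q$ be a Markov tree of $\pm1$ variables along $\mathcal T$, with uniform marginals and correlation $1/2$ on each edge. Every pair of variables is correlated. So, for a TAN $\mathcal H$, the multilinear polynomial $\log Q_{\mathcal H}$ has a nonzero term $y_iy_j$ exactly when $\{i,j\}$ is an edge of $\mathcal H$. ■

In particular, a deterministic method that only compares the scores of TANs needs $n^{n-2}-1$ comparisons to be sure of finding the true one.

**Corollary 6** *Let $\mathcal T$ be any ANB with $q\ge2$ augmenting arcs, and fix a standard loss. For suitable state spaces there is a nonempty open subset of $\mathbb M(\mathcal T)$ on which the error of naive Bayes exceeds the Bayes error by any prescribed factor, and on which the following hold almost surely for all large $N$.*

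1. *Consider any search over MC-DAGs, or their equivalence classes, that starts at naive Bayes, never accepts a worse score, and adds fewer than $q$ adjacencies per move. It visits only structures of the type of naive Bayes.*
2. *A search that starts at the empty graph and applies the best single insertion at each step reaches naive Bayes after $n$ steps.*

**Proof** Apply Theorem 2 with the type of naive Bayes as $\mathcal K_1$, and with $\varepsilon$ small. The claim about errors follows because the Bayes error is at most $L(\mathcal T)/\log2$.

A member $\mathcal H$ of $\mathcal K_1$ shares no adjacency between predictors with $\mathcal T$. Indeed, if it shared $\{i,j\}$, take $Q$ in which that pair is dependent and all other variables are independent of it and of each other. Then $Q_{\mathcal H}=Q_{\mathcal T}=Q$, which is not the product of its marginals.

On the other hand, every member of $\mathcal K_0$ has all the adjacencies of $\mathcal T$. So no allowed move leads from $\mathcal K_1$ to $\mathcal K_0$. Every MC-DAG outside these two types scores strictly worse than every member of $\mathcal K_1$. This proves the first statement.

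For the second, consider a state with fewer than $n$ class arcs and no augmenting arcs. By part 2 of Theorem 2, inserting a class arc improves the score and beats every other insertion. ■

Thus the algorithm of Mihaljević et al. (2018) can fail from both of the initial states they used, for every true ANB with two or more augmenting arcs. Accepting ties does not help. The bound on the moves is sharp, since adding $q$ arcs to naive Bayes can produce $\mathcal T$.

## 4. Large errors and the cost of escaping them

The distributions of Theorem 2 have large state spaces, and their ANBs may all have small errors. We now give an example with four-valued predictors and errors close to $1/2$.

Fix $\delta\in(0,1/2)$, let $n$ be large, and put $\beta=n^{-1/3}$ and $d=\lceil n^{3/4}\rceil$. An ordering $\sigma$ places the predictors at positions $1,\dots,n$ of a chain. The predictor at position $j$ is a pair $(Y_j,F_j)$, with a sign $Y_j=\pm1$ and a flag $F_j\in\{0,1\}$. Under $P^\sigma$ the class is uniform, and signs and flags are independent given the class.

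- The signs form a Markov chain with a uniform first state. The probability that $Y_{j+1}=Y_j$ is $(1+\beta)/2$ in class 1 and $(1-\beta)/2$ in class 0.
- In class 1 all flags are 0. In class 0 they form a Markov chain started from $F_0=0$. It moves from 0 to 1 with probability $\delta/n$, and from 1 to 0 with probability $1/d$.

This is a TAN distribution, though not a positive one. Every ANB assigns a flagged instance to class 0, since the first flagged predictor in a topological order has factor zero in class 1. Tables conditioned on impossible events may be filled in arbitrarily.

Call a child of $C$ in $\mathcal H$ *lonely* if none of its predictor parents lies within distance $d$ of it along the chain.

**Lemma 7** *For $n$ large enough, depending only on $\delta$, the following holds. If an MC-DAG $\mathcal H$ has at least $n/2$ lonely predictors, then $f_{\mathcal H}(\mathbf x)>1$ at every unflagged instance. If $\mathcal H$ is also an ANB, its error rate is exactly*
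$$e_0=\tfrac12(1-\delta/n)^n\ge(1-\delta)/2.$$

**Proof** Each factor of the classifier is the product of a sign factor and a flag factor. Given the class and all other signs, each value of $Y_j$ has probability between
$$\frac{(1-\beta)^2}{2(1+\beta^2)}\quad\text{and}\quad\frac{(1+\beta)^2}{2(1+\beta^2)}.$$
By averaging, the same bounds hold given the class and any subset of the other signs. For $\beta\le1/2$, each sign factor therefore contributes at least $-2\log\frac{1+\beta}{1-\beta}\ge-5\beta$ to $f_{\mathcal H}$.

At an unflagged instance, the flag factor at position $j$ contributes
$$-\log P(F_j=0\mid\mathbf F_{\mathrm{pa}(j)}=\mathbf 0,C=0)\ \ge\ P(F_j=1,\mathbf F_{\mathrm{pa}(j)}=\mathbf 0\mid C=0).\tag{5}$$
Suppose that $j$ is lonely and $d<j\le n-d$. There are $d^2$ intervals $[s,t]$ with $j-d<s\le j\le t<j+d$, and none contains a parent of $j$. In class 0, the flagged positions are exactly a given such interval with probability at least
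$$(1-\delta/n)^n\cdot\frac{\delta}{n}\cdot(1-1/d)^{2d}\cdot\frac1d\ \ge\ \frac{\delta}{32nd}.$$
So (5) is at least $\delta d/(32n)$ for this $j$, and it is nonnegative for every $j$.

For large $n$ there are at least $n/2-2d\ge n/4$ such lonely positions. Hence
$$f_{\mathcal H}(\mathbf x)\ge\delta n^{3/4}/128-5n^{2/3}>1.$$
An ANB then errs exactly when $C=0$ and no flag is raised. ■

**Theorem 8** *Fix $\delta\in(0,1/2)$ and let $n$ be large enough.*

1. *Each $P^\sigma$ has Bayes error at most $\exp(-n^{1/3}/4)$, and its true chain is the unique spanning tree of maximum expected log-likelihood.*
2. *Let $\sigma$ be uniformly random. Consider an adaptive, possibly randomized algorithm whose only information about $\sigma$ consists of the exact error rates of $q$ ANBs of its choice, and which then outputs an ANB. Suppose that all these ANBs have at most $n^{1/8}$ predictor parents per node. The probability that the output has error below $(1-\delta)/2$ is at most $(q+1)\,n^{-n/40}$.*

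**Proof** Given the class, the $n-1$ products $Y_jY_{j+1}$ are independent with mean $\pm\beta$. By Hoeffding's inequality, their majority vote errs with probability at most $\exp(-(n-1)\beta^2/2)\le\exp(-n^{1/3}/4)$.

The likelihood weight of an edge is the mutual information of its endpoints given $C$. By data processing, a non-adjacent pair has weight at most that of each chain edge between them. The signs make this inequality strict. This proves the first statement.

For the second, fix an ANB with at most $k\le n^{1/8}$ predictor parents per node. Reveal the positions of its predictors in a topological order. At each of the first $\lceil3n/4\rceil$ steps, more than $n/4$ positions are free, and at most $2dk$ of them are within distance $d$ of a parent. So, conditionally on the past, the current predictor fails to be lonely with probability at most $8dk/n\le16n^{-1/8}$.

If fewer than $n/2$ predictors are lonely, then more than $n/4$ of these first steps fail. A union bound over the set of failing steps bounds the probability of this by
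$$2^n\,(16n^{-1/8})^{n/4}=4^n\,n^{-n/32}\le n^{-n/40}.$$

Now fix the random choices of the algorithm, and run it with every answer equal to $e_0$. This gives at most $q+1$ structures, including the output, that do not depend on $\sigma$. Except with probability $(q+1)n^{-n/40}$, all of them have error $e_0$ by Lemma 7. In that case the real run coincides with this one. ■

For a fixed bound on the number of parents there are $n^{O(n)}$ ANBs. Exhaustive search is thus optimal in this model up to a constant in the exponent, even for the modest goal of beating a coin toss by a fixed amount.

Combining the two constructions gives a strict local optimum with a large error.

**Corollary 9** *For every $\gamma>0$ and all large $n$, let $\mathcal T$ be a TAN whose tree is a chain. For suitable state spaces there is a nonempty open subset of $\mathbb M(\mathcal T)$ on which the Bayes error is below $\gamma$ and the error of naive Bayes is above $1/2-\gamma$. On this set, naive Bayes is strictly more accurate than every other ANB with at most $n/2$ augmenting arcs, and than every structure obtained from it by deleting one class arc.*

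**Proof** Call these other structures the competitors. An ANB competitor has too few arcs to be an I-map of $\mathcal T$. Nor does it have the type of naive Bayes, as the distribution $Q$ in the proof of Corollary 5 shows. Theorem 2 therefore gives $P'\in\mathbb M(\mathcal T)$, with a nearly uniform prior $\pi$, under which naive Bayes beats every competitor. By a slight change of $\pi$ we may assume that no margin is zero.

Let $P''$ be the distribution $P^\sigma$ along the same chain, with its prior replaced by $\pi$. By Lemma 7, naive Bayes and all competitors assign unflagged instances to class 1. Naive Bayes classifies every flagged instance correctly. So under $P''$ its error is at least $\pi_0(1-\delta)$, and no competitor has a smaller value of $\mathrm{Err}$.

Form the mixture $\delta P'+(1-\delta)P''$, giving each predictor disjoint sets of states in the two components. Each predictor identifies the component, so the mixture is a Markov chain given $C$. Factors with predictor parents are unchanged, and the others are multiplied by a mixture weight that cancels from the odds. Errors therefore mix linearly, and naive Bayes strictly beats every competitor. The two error bounds hold if $\delta$ is small, $\pi$ is close to uniform and $n$ is large.

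Finally, perturb the tables slightly to make them positive. The negative margins counted above stay negative, naive Bayes keeps its decisions on the support, and the newly possible instances have arbitrarily small total probability. So all the strict inequalities hold for every sufficiently small positive perturbation. ■

## 5. A consistent search over MC-DAGs

The failures above arise because an operator is scored inside a classifier whose other factors may be wrong. We now score it inside a classifier that would be correct with the arc present. In this section the class may have any number of values.

Shen et al. (2022) observed that GES can be run without a global score, using any consistent measure of conditional dependence. We follow that idea, but their theorem does not apply here. Our gain can vanish for dependent variables, and an MC-DAG usually cannot represent the joint distribution. The gain also differs from the explaining-away residual (see Narasimhan and Bilmes, 2005), which is a difference of mutual informations and can take either sign.

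### 5.1 Family gains and the algorithm

An *operator* inserts or deletes one arc in an MC-DAG equivalent to the current one, and must yield an MC-DAG. As with the Post-Delete operator of Mihaljević et al. (2018), deleting $C\to Y$ also removes all other arcs into $Y$.

**Definition 10** *Consider an operator on the arc $U\to Y$, where $U$ is a predictor or the class. Let $\mathbf Z$ be the predictor parents of $Y$ other than $U$. Take the complete ANB on the predictors in $\mathbf Z\cup\{U,Y\}$, with $Y$ last. The family gain $\Delta(U,Y\mid\mathbf Z)$ is the increase in its log loss when $U\to Y$ is deleted.*

For a class arc, $\Delta(C,Y\mid\mathbf Z)$ is the conditional mutual information $I(C;Y\mid\mathbf Z)$. For an augmenting arc,
$$\Delta(X,Y\mid\mathbf Z)=\mathbb E\log\frac{P(C\mid X,Y,\mathbf Z)}{\tilde P(C\mid X,Y,\mathbf Z)},\qquad\tilde P(c\mid x,y,\mathbf z)\propto P(c,x,\mathbf z)\,P(y\mid\mathbf z,c).\tag{6}$$
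Gains are nonnegative. Each one involves a single family, so it can be cached and its cost does not otherwise depend on $n$.

Let hats denote values at the empirical distribution. Choose thresholds $\tau_N\to0$ with $N\tau_N\to\infty$, for example $\tau_N=(\log N)/N$. The search starts at any MC-DAG and has two phases.

1. *Forward phase.* Apply qualifying insertions until none is left. An insertion qualifies if $\hat\Delta>\tau_N$. The insertion of an augmenting arc $X\to Y$ also qualifies if
$$\hat I(C;X,Y\mid\mathbf Z)\le\tau_N<\hat I(X;Y\mid\mathbf Z,C).\tag{7}$$
2. *Backward phase.* Apply deletions with $\hat\Delta\le\tau_N$ until none is left, always deleting a class arc if one qualifies.

The choice among qualifying operators is otherwise arbitrary. Rule (7) is the only generative test. It covers the case in which the pair carries no information about the class given $\mathbf Z$.

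For an arbitrary DAG $\mathcal T$, let $\mathcal T^\circ$ be the MC-DAG that Mihaljević et al. (2018, Section 3) associate with it. The children of $C$ keep their parents. The parents of $C$ become children of $C$ and are joined by a complete DAG. There are no other arcs. This graph is unique up to equivalence, and it gives the true posterior for every $P\in\mathbb M(\mathcal T)$.

**Theorem 11** *Let $\mathcal T$ be any DAG over $C$ and $\mathbf X$, with any finite state spaces. For almost every $P\in\mathbb M(\mathcal T)$, the search returns an MC-DAG equivalent to $\mathcal T^\circ$ with probability tending to one as $N\to\infty$. If $\mathcal T$ is itself an MC-DAG, the same holds with rule (7) omitted.*

### 5.2 Consistency

We first determine when a gain vanishes.

**Lemma 12** *For almost every $P\in\mathbb M(\mathcal T)$, and all predictors $X,Y$ and predictor sets $\mathbf Z$ not containing them, $\Delta(X,Y\mid\mathbf Z)=0$ if and only if*
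$$X\perp\!\!\!\perp_{\mathcal T}Y\mid\mathbf Z,C\qquad\text{or}\qquad C\perp\!\!\!\perp_{\mathcal T}\{X,Y\}\mid\mathbf Z.$$

**Proof** By (6), the gain is zero exactly when
$$\rho_c(x,y,\mathbf z)=\frac{P(x,y\mid\mathbf z,c)}{P(x\mid\mathbf z,c)\,P(y\mid\mathbf z,c)}$$
does not depend on $c$. Either independence implies this.

Suppose that both d-separations fail. Equality of the $\rho_c$ is a system of polynomial equations in the tables, so it suffices to find one $P\in\mathbb M(\mathcal T)$ that violates it. We may take all variables binary, since splitting states by independent noise leaves $\rho_c$ unchanged.

Fix a value $\mathbf z$. By (F1) and relabelling of states, some $P$ makes $X$ and $Y$ dependent given $\mathbf z$ and some class value. Likewise, some $P$ makes $C$ and $(X,Y)$ dependent given $\mathbf z$. Each property is the nonvanishing of a polynomial, so some $P$ has both.

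For this $P$, assume that the $2\times2$ matrix $\rho=\rho_c(\cdot,\cdot,\mathbf z)$ is the same for both classes. It is nonsingular by the first dependence. The equations
$$\sum_xP(x\mid\mathbf z,c)\,\rho(x,y)=1\quad\text{for both }y$$
then determine $P(x\mid\mathbf z,c)$, which is therefore free of $c$. The same holds for $P(y\mid\mathbf z,c)$, and hence for $P(x,y\mid\mathbf z,c)$. This contradicts the second dependence. ■

Call a DAG *rooted* if $C$ is a source in it. For a rooted $\mathcal G$, let $\mathrm{mc}(\mathcal G)$ be the MC-DAG obtained by deleting all arcs into nodes that are not children of $C$.

**Lemma 13** *If $\mathcal G$ is rooted, then the MC-DAGs equivalent to $\mathrm{mc}(\mathcal G)$ are exactly the graphs $\mathrm{mc}(\mathcal G')$ with $\mathcal G'$ rooted and equivalent to $\mathcal G$.*

**Proof** By (F2), equivalent rooted DAGs are connected by covered reversals of arcs between predictors. The endpoints of such an arc are either both children of $C$ or both non-children. Reversing an arc between non-children leaves $\mathrm{mc}(\mathcal G)$ unchanged. An arc between children is covered in $\mathcal G$ if and only if it is covered in $\mathrm{mc}(\mathcal G)$, and its reversal commutes with $\mathrm{mc}$. Both inclusions follow by induction on the number of reversals. ■

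The next lemma deals with parents of the class. When they are present, there need not be a unique smallest rooted I-map of $\mathcal T$.

**Lemma 14** *If $\mathcal G$ is a rooted I-map of $\mathcal T$, then there is a rooted DAG $\mathcal T'$ with $\mathcal T\le\mathcal T'\le\mathcal G$ and $\mathrm{mc}(\mathcal T')$ equivalent to $\mathcal T^\circ$.*

**Proof** Let $\mathbf A$ consist of $C$ and its ancestors in $\mathcal T$, and let $\mathcal U$ be the moral graph of $\mathcal T[\mathbf A]$. The neighbours of $C$ in $\mathcal U$ are $\mathbf{Pa}_{\mathcal T}(C)$, and they form a clique.

Fix a topological order of $\mathcal G$ that starts at $C$. Join two nodes of $\mathbf A$ whenever a path of $\mathcal U$ connects them through nodes later than both. This is the fill-in graph for elimination in reverse order, so it is chordal (Rose et al., 1976). Remove the newly added edges at $C$, and call the result $\mathcal U'$. It is still chordal, because $\mathcal U'-C$ is chordal and the neighbours of $C$ form a clique.

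Orient $\mathcal U'$ acyclically, without v-structures and with $C$ as a source, by maximum cardinality search from $C$ (see Lauritzen, 1996). Define $\mathcal T'$ by this orientation on $\mathbf A$, and by the parent sets of $\mathcal T$ outside $\mathbf A$. It is acyclic because $\mathbf A$ is ancestral in $\mathcal T$.

The marginal on $\mathbf A$ of any $P\in\mathbb M(\mathcal T)$ factorizes over $\mathcal U$, hence over $\mathcal U'$ and its orientation. So $\mathcal T\le\mathcal T'$. Since the orientation has no v-structures, each member of $\mathbf{Pa}_{\mathcal T}(C)$ has all its $\mathcal T'$-parents in $\mathbf{Pa}_{\mathcal T}(C)\cup\{C\}$. Thus $\mathrm{mc}(\mathcal T')$ is a version of $\mathcal T^\circ$.

It remains to show that $\mathcal T'\le\mathcal G$. Take a node $V\ne C$, let $\mathbf B$ be its predecessors in the order, and let $\mathbf S=\mathbf{Pa}_{\mathcal G}(V)$. It suffices to prove that $\mathbf S$ d-separates $V$ from $\mathbf B\setminus\mathbf S$ in $\mathcal T'$.

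Let $\mathbf W$ be the smallest ancestral set of $\mathcal T$ containing $\mathbf B\cup\{V\}$. It contains $\mathbf A$, since $C\in\mathbf B$, and so it is also ancestral in $\mathcal T'$. By (F4), the separation holds in the moral graph of $\mathcal T[\mathbf W]$. The moral graph of $\mathcal T'[\mathbf W]$ adds only the edges of $\mathcal U'$ that are not in $\mathcal U$.

Suppose that the larger moral graph has a path from $V$ to $\mathbf B\setminus\mathbf S$ avoiding $\mathbf S$. Stop the path at its first node in $\mathbf B$. Each of its edges then has an endpoint no earlier than $V$. Each added edge can therefore be replaced by a path in $\mathcal U$ whose interior is later than $V$, and hence avoids $\mathbf S$. This contradicts separation in the smaller moral graph. The claim follows from (F4). ■

**Proof of Theorem 11** Take $P$ faithful to $\mathcal T$ and satisfying Lemma 12. Each gain or mutual information used by the search is a smooth nonnegative function on the positive distributions. If it is zero at $P$, its gradient vanishes there, and its empirical value is $O_p(1/N)$. Otherwise its empirical value has a positive limit. There are finitely many such quantities. So, with probability tending to one, every comparison with $\tau_N$ correctly decides whether the population value is zero. We work on this event.

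Call an MC-DAG *valid* if it equals $\mathrm{mc}(\mathcal G)$ for a rooted I-map $\mathcal G$ of $\mathcal T$. By Lemma 13, validity is a property of equivalence classes.

*The forward phase ends at a valid state.* Let $\mathcal H$ be its final state, and let $\mathbf R$ be the predictors that are not children of $C$. No class arc qualifies, so each member of $\mathbf R$ is independent of $C$. As d-separation of sets is determined by pairs of nodes, $C\perp\!\!\!\perp\mathbf R$.

Let $Y$ be a child of $C$ with predictor parents $\mathbf Z$. For any other predictor $X\notin\mathbf Z$ that is not a descendant of $Y$, inserting $X\to Y$ is an operator that does not qualify. Lemma 12 and rule (7) give $X\perp\!\!\!\perp Y\mid\mathbf Z,C$. So $Y$ is independent of all its non-descendants given its parents. Adding a complete DAG on $\mathbf R$ to $\mathcal H$ therefore gives a rooted I-map, and $\mathcal H$ is valid.

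*Deletions preserve validity.* Suppose that a deletion is applied to $\mathrm{mc}(\mathcal G)$, where $\mathcal G$ is a rooted I-map. If it deletes $C\to Y$, then $C\perp\!\!\!\perp Y\mid\mathbf Z$. If it deletes $X\to Y$, one of the alternatives in Lemma 12 holds. The second would imply $C\perp\!\!\!\perp Y\mid X,\mathbf Z$, and a class arc would have had priority. So $X\perp\!\!\!\perp Y\mid\mathbf Z,C$.

In both cases, deleting the same arc from $\mathcal G$ leaves a rooted I-map. Its image under $\mathrm{mc}$ is the new state.

*The final state is $\mathcal T^\circ$.* Among the rooted I-maps whose image under $\mathrm{mc}$ is equivalent to the final state, choose $\mathcal G$ with the fewest arcs. Take $\mathcal T'$ from Lemma 14. By Lemma 13, it suffices to show that $\mathcal G$ is equivalent to $\mathcal T'$. Suppose that it is not.

Add two new non-adjacent parents of $C$ to both graphs, obtaining $\mathcal T'_+$ and $\mathcal G_+$. Since $C$ was a source in both, this does not affect the factorization of the predictors given $C$. So $\mathcal T'_+\le\mathcal G_+$, and the two are not equivalent. The sequence in (F3) thus contains an addition. Let $U\to Y$ be the last arc added, and let $\mathcal F_+$ be the DAG just after that addition.

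The DAG $\mathcal F_+$ is equivalent to $\mathcal G_+$. By (F2), the parents of $C$ in it are exactly the two new nodes: they form a v-structure, and any other parent would create an additional one. Removing the new nodes therefore gives a rooted DAG $\mathcal F$ equivalent to $\mathcal G$. The arc $U\to Y$ lies in $\mathcal F$, because the adjacencies of the new nodes were present from the start.

Extend $P$ by making the new variables independent of each other and of everything else. The extension belongs to $\mathbb M(\mathcal T'_+)$, so it factorizes according to $\mathcal F_+$ with $U\to Y$ removed. Hence
$$U\perp\!\!\!\perp Y\mid\mathbf{Pa}_{\mathcal F}(Y)\setminus\{U\}.$$
By Lemma 13, $\mathrm{mc}(\mathcal F)$ is equivalent to the final state. If $Y$ is a child of $C$, deleting $U\to Y$ from $\mathrm{mc}(\mathcal F)$ has gain zero, which contradicts termination. If it is not, deleting $U\to Y$ from $\mathcal F$ gives a rooted I-map with the same image and fewer arcs, which contradicts the choice of $\mathcal G$.

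*Rule (7) is unnecessary when $\mathcal T$ is an MC-DAG.* Suppose that $C\perp\!\!\!\perp_{\mathcal T}\{X,Y\}\mid\mathbf Z$. Then $X$ and $Y$ are not children of $C$, so they are sources. If $X$ had a descendant in $\mathbf Z$, the first arc $X\to W$ of a directed path to it would give an active path $X\to W\leftarrow C$. Thus $X$ is a source with no descendant in $\mathbf Z\cup\{C,Y\}$, and $X\perp\!\!\!\perp_{\mathcal T}Y\mid\mathbf Z,C$. So (7) never holds. ■

## 6. Conclusion

We have characterized the strict rankings that discriminative scores can induce on augmented naive Bayes classifiers, for every true structure in that family. Apart from placing the correct structures first, these rankings are arbitrary. Searching over equivalence classes therefore does not carry the guarantee of GES over to discriminative learning, and the resulting classifier can be close to useless on an easy problem. Scoring each operator on its own family restores consistency in the MC-DAG space, with one additional likelihood test when the true graph lies outside that space.

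The negative results are worst-case statements about parameters fitted by counting. They do not cover discriminatively fitted parameters, and Theorem 8 applies only to algorithms that see the data through the accuracies of sparse ANBs. Theorem 11 is asymptotic, and we have not evaluated its algorithm on data. Open questions include the smallest state spaces for which Theorem 2 holds, and the full set of rankings when structures that drop predictors may be interleaved with the ANBs.

## References

S. Acid, L. de Campos, and J. G. Castellano. Learning Bayesian network classifiers: Searching in a space of partially directed acyclic graphs. *Machine Learning*, 59(3):213–235, 2005.

D. M. Chickering. A transformational characterization of equivalent Bayesian network structures. In *Proceedings of the 11th Conference on Uncertainty in Artificial Intelligence*, 1995.

D. M. Chickering. Optimal structure identification with greedy search. *Journal of Machine Learning Research*, 3:507–554, 2002.

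C. K. Chow and C. N. Liu. Approximating discrete probability distributions with dependence trees. *IEEE Transactions on Information Theory*, 14(3):462–467, 1968.

T. M. Cover and J. M. Van Campenhout. On the possible orderings in the measurement selection problem. *IEEE Transactions on Systems, Man, and Cybernetics*, 7(9):657–661, 1977.

N. Friedman, D. Geiger, and M. Goldszmidt. Bayesian network classifiers. *Machine Learning*, 29:131–163, 1997.

D. Grossman and P. Domingos. Learning Bayesian network classifiers by maximizing conditional likelihood. In *Proceedings of the 21st International Conference on Machine Learning*, 2004.

E. J. Keogh and M. J. Pazzani. Learning the structure of augmented Bayesian classifiers. *International Journal on Artificial Intelligence Tools*, 11(4):587–601, 2002.

S. L. Lauritzen. *Graphical Models*. Oxford University Press, 1996.

C. Meek. Strong completeness and faithfulness in Bayesian networks. In *Proceedings of the 11th Conference on Uncertainty in Artificial Intelligence*, 1995.

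B. Mihaljević, C. Bielza, and P. Larrañaga. Learning Bayesian network classifiers with completed partially directed acyclic graphs. *Proceedings of Machine Learning Research*, 72:272–283, 2018.

M. Narasimhan and J. Bilmes. A submodular-supermodular procedure with applications to discriminative structure learning. In *Proceedings of the 21st Conference on Uncertainty in Artificial Intelligence*, 2005.

F. Pernkopf and J. A. Bilmes. Efficient heuristics for discriminative structure learning of Bayesian network classifiers. *Journal of Machine Learning Research*, 11:2323–2360, 2010.

D. J. Rose, R. E. Tarjan, and G. S. Lueker. Algorithmic aspects of vertex elimination on graphs. *SIAM Journal on Computing*, 5(2):266–283, 1976.

X. Shen, S. Zhu, J. Zhang, S. Hu, and Z. Chen. Reframed GES with a neural conditional dependence measure. In *Proceedings of the 38th Conference on Uncertainty in Artificial Intelligence*, 2022.

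S. Sugahara and M. Ueno. Exact learning augmented naive Bayes classifier. arXiv:2107.03018, 2021.

I. Tsamardinos and C. F. Aliferis. Towards principled feature selection: Relevancy, filters and wrappers. In *Proceedings of the 9th International Workshop on Artificial Intelligence and Statistics*, 2003.

T. Verma and J. Pearl. Equivalence and synthesis of causal models. In *Proceedings of the 6th Conference on Uncertainty in Artificial Intelligence*, 1990.

H. Zhang. The optimality of naive Bayes. In *Proceedings of the 17th International Florida Artificial Intelligence Research Society Conference*, 2004.
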